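# Global Deadbeat Parking for Dubins Vehicle without Measuring Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the Dubins vehicle can be brought to a prescribed position and heading in finite time (deadbeat parking) without measuring or estimating its distance to the target. We give an explicit, static, Hölder continuous feedback of the polar and line-of-sight angles that parks the vehicle from every pose, under any turn-rate limit, along a path whose length exceeds the initial distance by at most a constant. The speed may vary in an unknown way between two positive bounds of known ratio. There are no obstacles, and passing over the target before parking is allowed. For constant speed, we determine exactly how regular a globally parking feedback of the two angles can be: a concave modulus of continuity $\mu$ is attainable if and only if $\int_0^1 dr/\mu(r)<\infty$. For constant speed and continuous static feedback with unique solutions, we also show that neither angle can be omitted in place of the distance.

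## I. Introduction

The Dubins vehicle [1], which moves only forward and is controlled only by steering, is the basic kinematic model of fixed-wing aircraft and other vehicles that cannot stop. As for the unicycle [2], feedback design is convenient in polar coordinates: the distance $\rho$, the polar angle $\delta$, and the line-of-sight (LoS) angle $\gamma$. A direction finder and a compass supply both angles. The distance requires another sensor or an estimator.

Krstić, Kim, and Todorovski [3] achieve deadbeat parking by using $\rho$ as a clock. Their laws, like the forwarding laws of [4], have gains that are singular at $\rho=0$ and apply when $|\gamma_0|<\pi/2$. The steering is bounded along each trajectory, but not uniformly. Wang and Krstić [5] remove the LoS restriction in the related problem of directional pursuit, with actuated speed and again a $1/\rho$ gain. Xiao et al. [6] reach a target pose in finite time under a curvature bound, from almost every pose. All of these designs use the distance.

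The closest designs without distance are the bearings-only impact-angle laws [7], [8]. They shape a single inbound approach within a seeker's field of view, and under a turn-rate limit no such approach can succeed from every pose. Bearing-only homing is also known for vehicles with actuated speed [9], and bearing-only circling of a target is known both with an estimator [10] and without one [11].

We ask whether global deadbeat parking by continuous static feedback needs the distance at all, and show that it does not. An explicit law parks from every pose, under any turn-rate limit and for unknown speed between bounds of known ratio, provided passes over the target are allowed. It borrows the idea of steering toward a curve in the $(\delta,\gamma)$ plane from [3], [7], [8], and the use of fractional powers from finite-time stabilization [12]. We then establish (i) tolerance to small angle errors, (ii) the exact regularity threshold at constant speed, and (iii) the need for both angles. The threshold is Osgood's integral [13], which is known to govern finite-time arrival at an equilibrium [14]. The main work in (ii) is to attain it globally with one input and an unmeasured state.

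## II. Exploiting the Polar Angle as Time

Consider
$$\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega, \tag{1}$$
where $v(t)$ is measurable and $0<\underline v\le v(t)\le\bar v$. Define $(x,y)=-\rho(\cos\delta,\sin\delta)$ and $\gamma=\delta-\theta$, with angles taken modulo $2\pi$ unless a branch is specified. Solutions are absolutely continuous and satisfy (1) almost everywhere. The vehicle *parks* when $x=y=\theta=0$. If it reaches $\rho=0$ with another heading, the motion continues. Such instants are isolated, so the feedback need not be defined there.

Let $\omega=\Omega k(\delta,\gamma)$ with $\Omega>0$, and put $R=\bar v/\Omega$ and $\Lambda=\bar v/\underline v$. In the lemmas and proofs, lengths are measured in units of $R$, and a prime denotes the derivative with respect to path length $s$. Then
$$\rho'=-\cos\gamma,\qquad \delta'=\frac{\sin\gamma}{\rho},\qquad \gamma'=\frac{\sin\gamma}{\rho}-\kappa, \tag{2}$$
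where $\kappa=\theta'=\lambda k$ and $\lambda=\bar v/v\in[1,\Lambda]$. The quantities $h=\rho\sin\gamma$ and $p=\rho(1-\cos\gamma)$ satisfy
$$h'=-\kappa\rho\cos\gamma,\qquad p'=1-\cos\gamma-\kappa h. \tag{3}$$

While the target is on the vehicle's left, $\delta$ increases and can serve as a clock. To keep it there, we use *winding laws*: functions $k$ that are continuous on the torus, locally Lipschitz where $\gamma\ne0$, and satisfy, for some $\varepsilon,C>0$,
$$k\ge\varepsilon(1-\cos\gamma)\ \text{ everywhere},\qquad k\le C|\gamma|\ \text{ for }-\pi\le\gamma\le0. \tag{4}$$

Three lemmas prepare the design. The first describes a pass over the target. The second shows that the clock always starts, and the third extracts bounds on the distance from the advance of the clock.

**Lemma 1.** *Let $\rho(t_1)=0$ and $t\neq t_1$, and suppose $|\theta-\theta(t_1)|\le\pi/3$ on the interval $I$ between $t$ and $t_1$. Then $\rho(t)>0$. Moreover, $\delta(t)$ if $t<t_1$, or $\delta(t)-\pi$ if $t>t_1$, lies in $[\min_I\theta,\max_I\theta]$. In particular, $\gamma\to0$ on arrival and $\gamma\to\pi$ on departure. Two such motions with the same speed and the same pose at $t_1$ satisfy $|\delta_1(t)-\delta_2(t)|\le2\max_I|\theta_1-\theta_2|$.*

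*Proof.* See the Appendix.

**Lemma 2.** *Under a winding law, the solution from every pose exists for all $t\ge0$ and is unique. Furthermore:*

*(i) After turning by at most $\pi$, the vehicle enters a "winding interval" $(s_0,s_*)$, taken maximal to the right, on which $\rho>0$ and $0<\gamma<\pi$. If $\rho_0>0$ and $\gamma_0\ne0$, then $\rho>0$ on $[0,s_*)$.*

*(ii) If $s_*<\infty$, the vehicle reaches $\rho=0$ with heading $\theta(s_*)$ and no further turning. In that case $k/\gamma$ is unbounded near $(\delta,\gamma)=(\theta(s_*),0)$.*

*Proof.* See the Appendix.

On the winding interval we use the continuous branch of $\delta$ with $\delta(s_0+)\in[-5\pi,-3\pi)$.

**Lemma 3.** *Under a winding law, for all $s_1<s_2$,*
$$s_2-s_1+\rho(s_2)-\rho(s_1)\le\frac{\theta(s_2)-\theta(s_1)}{\varepsilon}. \tag{5}$$
*On the winding interval the following hold:*

*(i) If $\delta$ is bounded above, then $s_*<\infty$.*

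*(ii) Wherever $\delta\ge-2\pi$, we have $\rho<\pi/\varepsilon$.*

*(iii) Suppose $\delta(s_1)\ge-2\pi$ and $\delta(s_2)-\delta(s_1)\ge2\pi-1$. If $\kappa\le N\varepsilon(1-\cos\gamma)$ on $[s_1,s_2]$ for some $N\geq1$, then $p(s_2)\ge1/(8N^2\varepsilon)$.*

*Proof.* See the Appendix.

## III. Deadbeat Parking Design without Distance

Let $g=|\sin(\gamma/2)|$, let $\|\delta\|$ be the distance from $\delta$ to $2\pi\mathbb Z$, and write $r_+=\max\{r,0\}$.

**Theorem 1.** *Let $\Omega>0$ and $\alpha\in(0,1)$. Consider (1) with $\omega=\Omega k$, where*
$$k=\max\bigl\{\varepsilon(1-\cos\gamma),\ \Gamma\,(g-c\|\delta\|)_+\bigr\},\qquad 
\Gamma=\begin{cases}g^{\alpha-1},&0<\gamma\le\pi,\\ 1,&-\pi<\gamma\le0,\end{cases} \tag{6}$$
*and*
$$c\ge\max\Bigl\{2\Lambda,\frac1{2(1-\alpha)}\Bigr\},\qquad 0<\varepsilon\le\frac1{600\,c\Lambda^2}. \tag{7}$$
*This feedback is $\alpha$-Hölder continuous, is locally Lipschitz away from $\delta=\gamma=0$, and satisfies $0\le\omega\le\Omega$. For every initial pose and every measurable speed in $[\underline v,\bar v]$, the solution is unique and parks. At the first parking time $T$, the path length satisfies*
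$$\int_0^T v\,dt\le\rho_0+\frac{7\pi R}{\varepsilon}. \tag{8}$$
*For $t\in[0,T)$ with $\Omega(T-t)\le1$,*
$$|\theta(t)|,\ |\delta(t)|\le[\Omega(T-t)]^{\frac1{1-\alpha}},\qquad \omega(t)\le\Omega\,[\Omega(T-t)]^{\frac\alpha{1-\alpha}}. \tag{9}$$
*If $\rho_0>0$ and $\gamma_0\ne0$, the vehicle does not pass over the target before $T$.*

*Proof.* The function $g^{\alpha-1}(g-c\|\delta\|)_+$ is homogeneous of degree $\alpha$ in $(g,\|\delta\|)$ and locally Lipschitz away from the origin, hence $\alpha$-Hölder. The two branches of $k$ agree at $\gamma=0$ and at $\gamma=\pm\pi$. This gives the stated regularity. Also $0\le k\le g^\alpha\le1$, and $k$ is a winding law.

The main step is to show that $\delta<0$ throughout the winding interval. Suppose instead that $\delta$ reaches $0$ inside it.

For $\delta\in[-2\pi+1/c,-1/c]$ we have $c\|\delta\|\ge1\ge g$, so $k=\varepsilon(1-\cos\gamma)$. Since $c\ge2$, Lemma 3(iii) applies with $N=\Lambda$ and gives $p\ge75c$ at $\delta=-1/c$.

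From that point on, put $d=-\delta\in(0,1/c]$ and introduce
$$Q=\min\{Q_1,Q_2\},\qquad Q_1=\rho\,d^{\alpha-1},\qquad Q_2=\frac{p\,d^{\alpha-3}}{2c^2}.$$
Because $p=2\rho g^2$, we have $Q_2/Q_1=g^2/(cd)^2$. We claim that $Q$ is nondecreasing.

Where $g\ge cd$, we have $Q=Q_1$ and
$$(\ln Q_1)'=\frac1\rho\Bigl(\frac{(1-\alpha)\sin\gamma}{d}-\cos\gamma\Bigr)\ge0.$$
This is clear if $\cos\gamma\le0$. Otherwise it follows from $\tan\gamma\ge2g\ge2cd\ge d/(1-\alpha)$.

Where $g<cd$, we have $Q=Q_2$ and $\kappa\le\Lambda\varepsilon(1-\cos\gamma)$. Then (3) gives $(\ln p)'\ge-\Lambda\varepsilon\sin\gamma$, and Lemma 3(ii) yields
$$(\ln Q_2)'\ge\frac{\sin\gamma}\rho\Bigl(\frac{3-\alpha}d-\Lambda\varepsilon\rho\Bigr)\ge\frac{\sin\gamma}\rho(2c-\pi\Lambda)>0.$$
Since $Q$ is locally Lipschitz, the claim follows. At $d=1/c$ we have $Q=\tfrac12p\,c^{1-\alpha}$, so thereafter
$$\rho\ge37c\,(cd)^{1-\alpha}. \tag{10}$$

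At $d=1/c$ we also have $g<2cd$. From (2),
$$(g-2cd)'\le\frac12\cos\frac\gamma2\,\Bigl(\frac{\sin\gamma+8cg}{\rho}-k\Bigr). \tag{11}$$
At a first point where $g=2cd$, we would have $k\ge g^\alpha/2$, $\sin\gamma+8cg\le9cg$, and, by (10), $\rho>18c\,g^{1-\alpha}$. The right side of (11) would then be negative near that point, which is impossible. Thus $g<2cd$ persists. Letting $d\to0$ gives $g=0$ inside the winding interval, a contradiction.

Hence $\delta<0$, and $s_*<\infty$ by Lemma 3(i). The ratio $k/\gamma$ is bounded near every point $(\delta,0)$ with $\|\delta\|>0$. Lemma 2(ii) therefore shows that the vehicle reaches $\rho=0$ with heading zero.

On the winding interval, $\delta$ increases by at most $5\pi$, so $\theta=\delta-\gamma$ increases by at most $6\pi$. The total turning is at most $7\pi$, and (5) gives (8). The last assertion of the theorem follows from Lemma 2.

To prove (9), let $M=\max_{[t,T]}|\theta|\le\Omega(T-t)\le1$. By Lemma 1, $|\delta|\le M$ and $g\le|\gamma|/2\le M$ on $[t,T)$. Thus $\omega\le\Omega M^\alpha$ there, and $M\le\Omega(T-t)M^\alpha$. These inequalities give (9). ∎

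The law (6) depends on the speed only through the ratio $\Lambda$. With $\Lambda=1$, a single law works at every constant speed. It never turns right. Since every parking path has length at least $\rho_0$, (8) is within an additive constant of the shortest path available with full information.

That constant is large, and we have not optimized it. For $\Lambda=1$ and $\alpha=1/2$, condition (7) allows $c=2$ and $\varepsilon=1/1200$.

## IV. Extensions and Limits of Angle Feedback

We now consider three changes to the setting: (i) errors in the measured angles, (ii) feedback smoother than (6), and (iii) the loss of one angle.

### A. Parking with noisy angles

Division by $\rho$ amplifies measurement noise, as noted in [3]. The law (6) is uniformly continuous, and this has the following consequence.

**Corollary 1.** *In the setting of Theorem 1, for all $D,\eta>0$ there is $e>0$ with the following property. If $\rho_0\le D$ and the angles fed to (6) have measurable errors of size at most $e$, then every solution comes within $\eta$ of the target pose within path length $D+7\pi R/\varepsilon$.*

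*Proof.* Otherwise there are solutions, with errors tending to zero, that stay at least $\eta$ from the target pose over that length. Parametrize them by $s$. Along a subsequence they converge uniformly, and their factors $\lambda_n$ converge weak-$*$ to some $\lambda$ with values in $[1,\Lambda]$. The limit has $\rho>0$ almost everywhere, so the applied values of $k$ converge boundedly almost everywhere. The limit is therefore a noise-free solution with an admissible speed, which contradicts (8). ∎

### B. Parking with the smoothest possible feedback

A *concave modulus* is a continuous, concave, nondecreasing function $\mu$ on $[0,\infty)$ that vanishes only at $0$. A feedback has modulus $\mu$ if
$$|\omega(\delta_1,\gamma_1)-\omega(\delta_2,\gamma_2)|\le\mu(\|\delta_1-\delta_2\|+\|\gamma_1-\gamma_2\|).$$

**Theorem 2.** *Let $\mu$ be a concave modulus.*

*(a) If $\int_0^1dr/\mu(r)<\infty$, then within any turn-rate limit there is a feedback $\omega(\delta,\gamma)$ with modulus $\mu$ that parks (1) from every pose at every constant speed $v>0$. Solutions are unique, and the path length is at most $\rho_0+Cv$, with $C$ independent of the pose and the speed. The vehicle may pass over the target before parking.*

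*(b) If $\int_0^1dr/\mu(r)=\infty$, then for every feedback $\omega(\delta,\gamma)$ with modulus $\mu$ and every constant speed, the poses from which some solution parks lie on a single trajectory.*

In particular, Lipschitz feedback fails, and a modulus equal to $r\ln^q(1/r)$ near zero suffices exactly when $q>1$.

*Proof of (a).* Since the speed is constant, $\kappa=k$. Define $m(\gamma)=\mu(\gamma)$ on $[0,\pi]$ and $m(\gamma)=\mu(\pi)|\gamma|/\pi$ on $[-\pi,0]$. For $0<\tau<1/8$, let $\beta(\delta)\in[0,1]$ be a $C^1$ function on the circle that vanishes outside $J=[0,1/2]$ and equals $1$ on $[\tau,1/4]$. Take
$$k=a(\delta,\gamma)(1-\cos\gamma)+K\beta(\delta)m(\gamma), \tag{12}$$
where $a$ is Lipschitz, $1/10\le a\le10$, and $a=1$ for $|\gamma|\le\pi/2$.

By concavity, $\mu$ is subadditive and locally Lipschitz on $(0,\infty)$, and $r/\mu(r)$ is bounded on $(0,2\pi]$. Hence (12) is a winding law with $\varepsilon=1/10$, and its modulus is a multiple of $\mu$. We choose $K$ large, then $\tau$ small, and finally $a$. The first two choices will not depend on $a$.

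*Step 1: every solution reaches $\rho=0$ with heading in $J$.* Put $r_0=1/32000$. Consider a state with $\delta=\tau$, $0<\gamma<\pi$, and $\rho\ge r_0$. For large $K$,
$$\gamma'\le-\tfrac12K\mu(\gamma) \tag{13}$$
as long as $\gamma>0$, $\rho\ge r_0/2$, and $\delta\le1/4$. This inequality drives $\gamma$ to zero within length $(2/K)\int_0^\pi dr/\mu(r)$. For large $K$, that length is too short for $\rho$ to fall to $r_0/2$ or for $\delta$ to reach $1/4$.

Now suppose a winding interval reaches $\delta=0$. Since $\beta=0$ on $[-2\pi+1/2,0]$, Lemma 3 with $N=100$ gives $p\ge4r_0$ at $\delta=0$, and $\rho<10\pi$ from there on. By (2) and (3), $dp/d\delta\ge-k\rho^2$. Thus, for small $\tau$, if the interval reaches $\delta=\tau$ then $\rho\ge p/2\ge r_0$ there, and (13) applies.

Every winding interval therefore has $\delta<1/4$ and is finite. The ratio $k/\gamma$ is bounded near $(\delta,0)$ for $\delta\notin J$, so Lemma 2(ii) completes the step.

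*Step 2: a curve of states with a common final heading.* Start at $\gamma=\pi/2$, $\delta=0$, and $\rho\in[2,3]$. For fixed $K$, the state changes by $O(\tau)$ while $\delta\le\tau$, so $\gamma'\le-1/4$ there if $\tau$ is small. Afterward (13) applies. We can therefore use $\gamma$ as the independent variable down to $\gamma=0$:
$$\frac{d\rho}{d\gamma}=\frac{\rho\cos\gamma}{\rho k-\sin\gamma},\qquad \frac{d\delta}{d\gamma}=-\frac{\sin\gamma}{\rho k-\sin\gamma}. \tag{14}$$
Here $a=1$. Near these solutions, the right sides are $C^1$ in $(\rho,\delta)$. They and their $(\rho,\delta)$-derivatives are bounded by a multiple of the integrable function $1/\mu(\gamma)$. The final value of $\delta$ is thus a $C^1$ function $F(\rho,\delta)$ of the initial values near $[2,3]\times\{0\}$.

Where $\beta=1$, the denominator in (14) equals $K\rho\mu(\gamma)(1+O(1/K))$, and $\rho$ changes by $O(1/K)$. Hence
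$$F(\rho,0)=\frac{1+O(1/K)}{K\rho}\int_0^{\pi/2}\frac{\sin\gamma}{\mu(\gamma)}\,d\gamma+O_K(\tau).$$
Fix $K$ and $\tau$ so that, in addition, $F(2,0)>F(3,0)$. Then $\partial_\rho F(\rho,0)\ne0$ for some $\rho\in(2,3)$. The implicit function theorem gives $\nu\in(0,1/2)$, an angle $\delta_f$, and a $C^1$ function $P:[-\nu,0]\to[2,3]$ with $F(P(\delta),\delta)=\delta_f$. From each state $(P(\delta),\delta,\pi/2)$, the vehicle reaches $\rho=0$ with heading $\delta_f$.

*Step 3: joining Step 1 to Step 2.* For $u\in[0,1]$ and a small $\sigma\in(0,1]$, set
$$P_u=P(-\nu(1-u)),\qquad B_u=\frac1{P_u-1}-1,\qquad A_u=\frac{\pi-u-\sigma B_u}2-\nu(1-u).$$
Then $B_u\in[-1/2,0]$ and $A_u\in[1,2]$. For $\phi\in[0,\pi/2]$, define
$$S=1+6A_u\,\phi(1-\phi)_++B_u(1-\phi/\sigma)_+,\qquad E=\exp\int_0^\phi(S(\xi,u)-1)\tan\xi\,d\xi.$$
We have $1/2\le S\le4$, and $S=1$ for $\phi\ge1$. Since $\int_0^1\tan\xi\,d\xi<0.62$, it follows that $0.7<E<6.5$.

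Consider the curves
$$\gamma=\frac\pi2+\phi,\qquad \delta=-\nu(1-u)-\int_0^\phi S(\xi,u)\,d\xi,\qquad \rho=\frac{P_u\cos\phi}{E}, \tag{15}$$
traversed with $\phi'=-E/(P_uS)$. Substitution shows that they solve (2) with curvature
$$\kappa=\frac E{P_u}\Bigl(1+\frac1S\Bigr)\in\Bigl[\frac15,10\Bigr]. \tag{16}$$
At $\phi=\pi/2$ we have $\rho=0$ and $\delta=-\pi+u/2$, so the curve leaves the target with heading $u/2$. These headings cover $J$. At $\phi=0$ the curve reaches a state from Step 2, with $\kappa=1$.

It remains to realize (16) as a feedback. With $X=\int_0^\phi6\xi(1-\xi)_+\,d\xi\in[0,1]$, differentiation of (15) gives
$$\partial_u\delta\ge\nu+\bigl(\tfrac12-\nu\bigr)X-\tfrac\sigma2\max_u|\partial_uB_u|\ge\tfrac\nu2$$
for small $\sigma$. Thus $(\phi,u)\mapsto(\delta,\gamma)$ is a bi-Lipschitz map onto a strip in the torus. On this strip, define $a=\kappa/(1-\cos\gamma)$. This function is Lipschitz, takes values in $[1/10,10]$, and equals $1$ at $\gamma=\pi/2$. It remains Lipschitz when extended by $1$ to $|\gamma|\le\pi/2$. A real Lipschitz function on a subset of a metric space has a Lipschitz extension to the whole space [15]. Take such an extension and truncate it to $[1/10,10]$.

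By Step 1 and uniqueness, every solution eventually follows a curve (15), and by Step 2 it then reaches $\rho=0$ with heading $\delta_f$. The total turning is less than $10\pi$, so (5) bounds the excess length by $100\pi$ in units of $R=v/\Omega$. The rotated feedback $\omega=\Omega k(\delta+\delta_f,\gamma)$ therefore parks from every pose. For small $\Omega$, it has modulus $\mu$ and obeys the turn-rate limit.

*Proof of (b).* Take two parking solutions and shift time so that both park at $t=0$. Suppose they agree on $[t_1,0]$ and are both defined before $t_1$. Put $M(r)=\max_{[t_1-r,t_1]}|\theta_1-\theta_2|$.

For small $r$, we have $|\delta_1-\delta_2|\le2M(r)$ at time $t_1-r$. If $\rho(t_1)=0$, this is Lemma 1. If $\rho(t_1)>0$, it holds because the positions differ by at most $vrM(r)$. Hence $|\gamma_1-\gamma_2|\le3M(r)$, and
$$M(r)\le\int_0^r\mu(5M(\xi))\,d\xi.$$
When $\int_0^1dr/\mu(r)=\infty$, Osgood's lemma [13] says that this inequality forces $M\equiv0$. The two solutions thus agree on their whole common past, so all parking solutions are pieces of one trajectory. ∎

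### C. Parking with one angle missing

Among the three polar coordinates, only the distance can be left unmeasured. Singular gains do not compensate for a missing angle.

**Theorem 3.** *Let $v$ be constant, and let $\omega$ depend only on $(\rho,\gamma)$ or only on $(\rho,\delta)$. Suppose $\omega$ is continuous for $\rho>0$, possibly unbounded as $\rho\to0$, and that solutions are unique in forward time. Then the set of poses from which the vehicle parks has empty interior.*

*Proof.* If $\omega=\omega(\rho,\gamma)$, rotations about the target map solutions to solutions. Each solution visits $\rho=0$ at most countably often. Hence at most countably many rotations of any given pose are parked.

If $\omega=\omega(\rho,\delta)$, approximate it locally uniformly on $\rho>0$ by smooth bounded functions $\omega_n(x,y)$. The corresponding flows preserve the volume $dx\,dy\,d\theta$. A trajectory that enters $\{\rho\le r\}$ by time $T$ lies in $\{\rho\le2r\}$ at one of the times $0,r/v,2r/v,\ldots$ not exceeding $T$. The initial poses of such trajectories therefore form a set $Z_n$ of volume at most $8\pi^2r^2(1+vT/r)$.

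By uniqueness, the approximate solutions converge to the true one as long as $\rho>0$. Every pose that reaches $\rho=0$ by time $T$ thus belongs to $\liminf_nZ_n$. Fatou's lemma and the limit $r\to0$ show that these poses form a null set, for every $T$. ∎

## V. Interpretation of the Designs with the Polar Angle in the Role of Time

On a winding interval, (2) takes the form
$$\frac{d\gamma}{d\delta}=1-\frac{\rho\,\kappa}{\sin\gamma},\qquad \frac{d\ln\rho}{d\delta}=-\cot\gamma. \tag{17}$$
In the first equation, the distance is an unknown control coefficient. For the final approach it is enough that this coefficient be sufficiently large, and the slow lap produced by the first term of (6) makes it so. By (10) and $g<2cd$, the gain in (6) then satisfies
$$g^{\alpha-1}>\frac{18c}{\rho}.$$
A gain computed from the LoS angle thus dominates an inverse-distance gain of the kind used in [3].

The second equation in (17) shows that a curve in the $(\delta,\gamma)$ torus determines a planar path up to dilation. Theorem 2 uses this freedom. A pass over the target leaves only one unknown, the heading at that instant. The curves (15) keep this heading readable from the two angles, and each is given the scale that leads to the same final heading.

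## VI. Conclusion

Continuous static feedback of two angles achieves global deadbeat parking of the Dubins vehicle under any turn-rate limit, when passes over the target are allowed. Every Hölder exponent below one is attainable for unknown speed between bounds of known ratio. At constant speed, Osgood's integral decides exactly which concave moduli are attainable. The construction that attains this threshold relies on the speed being constant. The exact threshold for varying speed remains open, as does the least possible excess path length.

## Appendix

*Proof of Lemma 1.* Rotate coordinates so that $\theta(t_1)=0$, and put $w=\int_Ive^{i\theta}$ and $\ell=\int_Iv$. The position $x+iy$ at time $t$ is $-w$ if $t<t_1$ and $w$ if $t>t_1$. We have $\operatorname{Re}w\ge\ell/2$, and $\arg w$ lies between the extreme values of $\theta$ on $I$. For two motions, $|w_1-w_2|\le\ell\max_I|\theta_1-\theta_2|$. The last claim follows because $\arg$ is $(2/\ell)$-Lipschitz on the half-plane $\operatorname{Re}w\ge\ell/2$. ∎

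*Proof of Lemma 2.* Local existence and uniqueness are standard where $\rho>0$ and $\gamma\ne0$.

Starting at $\gamma=0$ with $\rho>0$, (3) gives $h\le0$ for a short time, so $\gamma\le0$. Then (4) gives $|h|'\le\Lambda C|h|$, and $h\equiv0$. The unique solution is thus the straight segment to $\rho=0$.

Starting at $\rho=0$ at time $t_1$, consider the map
$$\theta(\cdot)\mapsto\theta(t_1)+\Omega\int_{t_1}^{\,\cdot}k(\delta,\gamma)\,dt$$
on continuous headings that start at $\theta(t_1)$ and stay within $\pi/6$ of it. By Lemma 1, $\gamma$ stays within $\pi/3$ of $\pi$, where $k$ is Lipschitz, and the map is a contraction on a short interval. This gives local existence and uniqueness in the remaining case. Since $v$ and $\omega$ are bounded, the solution is global.

For (i), take $s_0=0$ if $0<\gamma_0<\pi$. If $\gamma_0\in[-\pi,0)$, then $\gamma'\le-\kappa\le-\varepsilon(1-\cos\gamma_0)$ until $\gamma=-\pi$. The turning up to that point is at most $\pi$, and $\rho$ stays positive by Lemma 1. If $\gamma_0=0$, the vehicle reaches $\rho=0$ without turning. Immediately after $\gamma=\pm\pi$ or $\rho=0$, (3) gives $h'>0$, so a winding interval begins.

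For (ii), $h\to0$ as $s\to s_*$. If $\rho(s_*)=0$, then $\gamma\to0$ by Lemma 1. If $\rho(s_*)>0$, then $\gamma\to0$ as well, since $h'>0$ near $\gamma=\pi$, and the straight segment follows. In both cases $\delta\to\theta(s_*)$. If $k/\gamma$ were bounded near $(\theta(s_*),0)$, then (3) would give $h'\ge-C_1h$ near $s_*$ for some constant $C_1$, and $h$ could not tend to zero. ∎

*Proof of Lemma 3.* Inequality (5) follows by integrating $(s+\rho)'=1-\cos\gamma\le\kappa/\varepsilon$. If $\delta$ is bounded above on the winding interval, then so is $\theta$, and (5) bounds $s$. This proves (i).

For (ii), let $\delta(s_2)\ge-2\pi$. By the choice of branch, the winding interval contains $s_1<s_2$ with $\delta(s_1)=\delta(s_2)-\pi$. The two positions lie on opposite rays from the target, so $s_2-s_1\ge\rho(s_1)+\rho(s_2)$. Also $\theta(s_2)-\theta(s_1)<2\pi$. Then (5) gives $2\rho(s_2)<2\pi/\varepsilon$.

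For (iii), put $p_*=1/(8N^2\varepsilon)$. Wherever $p\le p_*$ on $[s_1,s_2]$, part (ii) gives $h^2\le2\rho p\le\pi/(4N^2\varepsilon^2)$, so $h<0.9/(N\varepsilon)$. At such points, by (3),
$$p'\ge\kappa\Bigl(\frac1{N\varepsilon}-h\Bigr)\ge\frac{\theta'}{10N\varepsilon}.$$
The heading increases by more than $\pi-1>2$ on $[s_1,s_2]$, and $1/(5N\varepsilon)>p_*$. Hence $p\geq p_*$ at some point of this interval. The same inequality prevents it from falling below $p_*$ afterward. ∎
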